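# Sparse Contextual CDF Regression without Restricted Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse contextual CDF regression, each response is drawn from an unknown mixture of $s$ out of $d$ known context-dependent distributions. Azizzadenesheli, Lu, Makur, and Zhang showed that a functional lasso recovers the weights from $n$ samples with error $\tilde O(\kappa^{-1}\sqrt{s/n})$, where $\kappa$ is a restricted eigenvalue of the Gramian of the basis CDFs. This eigenvalue can be arbitrarily small even when the distributions are easy to tell apart. We replace it with a *restricted total variation constant* $\tau\ge\kappa$, which is positive exactly when the weights are identifiable in the simplex. Our polynomial-time estimator has error $\tilde O(\tau^{-1}\sqrt{\nu s/n})$, where $\nu$ is at most $s$ and at most the number of possible response values. This holds for fixed and random designs, with no assumption on density ratios or on the smallest weight. The same estimator satisfies the lasso's bounds with $\log d$ improved to $\log(d/s)$. On some bases it converges at a nearly parametric rate while both the lasso and maximum likelihood have constant error. A lower bound shows that our rate is optimal up to logarithms when $\nu$ and $\tau$ are constants.

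## 1 Introduction

The empirical cumulative distribution function (CDF) estimates a single distribution at the parametric rate without regularity assumptions (Dvoretzky et al., 1956; Massart, 1990). When the distribution changes with a context, some structure is needed. Zhang et al. (2024) proposed modeling the conditional CDF as a convex combination of $d$ known contextual CDFs, and estimated the weights by ridge regression.

Azizzadenesheli et al. (2024) studied the case where only $s$ weights are nonzero. Their main theorem bounds the Euclidean error of a functional lasso by $(6/\kappa)\sqrt{(2s/n)\log(2d/\delta)}$ with probability $1-\delta$, under a restricted eigenvalue condition with constant $\kappa$. However, very different distributions can have almost identical CDFs, so $\kappa$ may greatly understate the information in the data. In both fixed design examples of that paper, $\kappa$ can be of order $1/d$, which makes the bound linear in $d$. Its conclusion asks for weaker, necessary conditions.

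We show that an efficient estimator attains the $\tilde O(n^{-1/2})$ rate under a quantitative form of identifiability alone. The condition is stated in total variation, so the basis distributions may be spiky, mutually singular, or linearly dependent. Neither the lasso nor maximum likelihood succeeds in this generality. We instead use multiplicative updates that are repeatedly recentered at sparse estimates. A final projection ensures that our guarantee is never weaker than the lasso's.

### 1.1 Outline

Section 1.2 specifies the model and the estimator, and Section 2 reviews earlier work. Section 3 presents the results, and Section 4 proves the main bound. Appendix A collects notation, Appendices B to D contain the remaining upper and lower bound proofs, Appendix E treats examples, and Appendix F addresses computation.

### 1.2 Model and Setup

Let $n,d\ge2$. The basis $\Phi=(\phi_1,\dots,\phi_d)$ consists of known measurable functions on $\mathcal X\times\mathbb R$, where $\phi_i(x,\cdot)$ is the CDF of a law $P_i(x)$. The contexts $x^{(j)}\sim P_X^{(j)}$, $j\in[n]$, are independent, and their laws need not be known. A **fixed design** is the case where each $P_X^{(j)}$ is a point mass. Given the contexts, the responses $y^{(j)}$ are independent with CDFs $\theta_*^\top\Phi_j$, where $\Phi_j=\Phi(x^{(j)},\cdot)$. The unknown parameter $\theta_*\in\Delta^{d-1}$ has support $S_*$ of size $s$.

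For a probability measure $\mathfrak m$ on $\mathbb R$, put $U_n=\frac1n\sum_j\int\Phi_j\Phi_j^\top d\mathfrak m$ and $\Sigma_n=\mathbb E[U_n]$. The functional lasso is

$$\hat\theta_\lambda\in\arg\min_{\theta\in\mathbb R^d}\Big\{\frac1n\sum_{j=1}^n\|\mathrm I_{y^{(j)}}-\theta^\top\Phi_j\|_{\mathcal L^2(\mathfrak m)}^2+\lambda\|\theta\|_1\Big\}.\tag{1}$$

The laws $P_i(x)$ always have jointly measurable densities $p_i(x,\cdot)$ with respect to $\mu_x=\sum_iP_i(x)$. We choose versions with $\sum_ip_i=1$ and write $p_v=\sum_iv_ip_i$. Define

$$T_x(v)=\frac12\int|p_v|\,d\mu_x,\qquad \Omega(x)=\int\max_ip_i\,d\mu_x,\qquad \nu=\min\Big\{s,\ \sup_x\Omega(x)\Big\}.\tag{2}$$

Thus $T_x(\theta-\theta')$ is the total variation distance between two mixtures at context $x$. We have $1\le\Omega(x)\le d$. Moreover, $\Omega(x)\le K$ if the laws share a support of $K$ points, or if every $p_i$ is at most $K$ times a common density. Let $p_{\rm env}=\max_ip_i/\Omega(x)$.

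Our estimator takes $\delta\in(0,1)$ and $\mathfrak m$ as inputs and has four components.

**A stage.** A stage receives a center $\vartheta\in\Delta^{d-1}$ and $m$ samples $(x_t,y_t)$. Let $\mathcal G=\{2^{-1},2^{-2},\dots,\eta_0\}$ with $\eta_0=2^{-\lceil\log_2(nd)\rceil}$. An *expert* is a coordinate paired with a signed step size:

$$\mathcal E=([d]\times\mathcal G)\cup\big\{(i,-\eta):\ \vartheta_i>0,\ \eta\in\mathcal G,\ \eta\le\tfrac12\max\{\vartheta_i,1/d\}\big\}.\tag{3}$$

There are $N\le(nd)^2$ experts. Weights $W\in[0,\infty)^{\mathcal E}$ represent parameters through

$$\theta(W)=\vartheta+\sum_{(i,\eta)\in\mathcal E}\eta W_{i,\eta}e_i,\qquad\mathcal W=\{W\ge0:\theta(W)\in\Delta^{d-1}\}.$$

Let $\pi$ be uniform on $\operatorname{supp}(\vartheta)$, and set every entry of $\tilde W_1$ to $1/N$. For $t=1,\dots,m$:

1. Set $W_t=\arg\min_{W\in\mathcal W}\mathrm{KL}(W\|\tilde W_t)$ and $\theta_t=\theta(W_t)$.
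2. Set $\omega_t=(\theta_t-\vartheta)^+/\|(\theta_t-\vartheta)^+\|_1$, or $\omega_t=0$ if $\theta_t=\vartheta$. At context $x_t$, compute a reference function and scores
$$q_t=p_\vartheta+p_\pi+p_{\omega_t}+p_{\rm env},\qquad G_{t,i}=\frac{p_i}{q_t}(y_t)-\int\frac{p_i\,p_{\theta_t}}{q_t}\,d\mu_{x_t}.\tag{4}$$
3. Set $[\tilde W_{t+1}]_{i,\eta}=[W_t]_{i,\eta}(1+\eta G_{t,i})$.

The stage outputs $\frac1m\sum_t\theta_t$. By construction,

$$\int q_t\,d\mu_{x_t}\le4,\qquad p_{\theta_t}\le q_t,\qquad p_i/q_t\le\min\{1/\vartheta_i,\ \Omega(x_t)\}.\tag{5}$$

Hence the integral in (4) lies in $[0,1]$, and every factor in step 3 is at least $1/2$.

**Restarts.** Permute the samples uniformly at random and independently draw $M\sim\mathsf{Binomial}(n,1/2)$. The first $M$ samples are used for training. Let $H\subseteq[n]$ index the others, so that $H$ contains each index independently with probability $1/2$.

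For each sparsity guess $k\in[d]$, run $\lfloor\log_2(M+1)\rfloor$ stages on consecutive training batches of sizes $1,2,4,\dots$. The first center is $e_1$. Each later center is a $k$-sparse point of $\Delta^{d-1}$ nearest to the preceding output in Euclidean norm. Call the last output $\theta^{[k]}$, with $\theta^{[k]}=e_1$ if $M=0$.

**Selection.** Define the seminorm $\|v\|_H^2=\frac1n\sum_{j\in H}T_{x^{(j)}}(v)^2$. For each difference $z=\theta^{[k]}-\theta^{[k']}$ and each $j\in H$, let

$$f_{z,j}(y)=\frac{T_{x^{(j)}}(z)}{\|z\|_H}\,\mathbb 1\{p_z(x^{(j)},y)>0\},$$

with $f_{z,j}=0$ if $\|z\|_H=0$. Let $\tilde\theta$ be a candidate $\theta^{[k]}$ minimizing

$$J(\theta)=\max_z\Big|\frac1n\sum_{j\in H}\Big(\int f_{z,j}\,p_\theta\,d\mu_{x^{(j)}}-f_{z,j}(y^{(j)})\Big)\Big|.\tag{6}$$

**Projection.** Define the convex confidence set

$$\mathcal D=\Big\{\theta\in\Delta^{d-1}:\frac1d\sum_{i=1}^de^{n\rho_i(\theta)^2}\le\frac2\delta\Big\},\qquad\rho(\theta)=\frac1n\sum_{j=1}^n\langle\mathrm I_{y^{(j)}}-\theta^\top\Phi_j,\Phi_j\rangle.\tag{7}$$

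The final estimator $\hat\theta$ is the Euclidean projection of $\tilde\theta$ onto $\mathcal D$, or $\tilde\theta$ itself if $\mathcal D$ is empty.

## 2 Related Work

The closest results for contextual CDFs are those of Azizzadenesheli et al. (2024). Their $\tilde O(\sqrt{s/n})$ bounds for the lasso, elastic net, and Dantzig selector all require a well-conditioned CDF Gramian. In ordinary linear regression, the refinement from $\log d$ to $\log(d/s)$ under restricted eigenvalue conditions is due to Bellec et al. (2018).

Without contexts, the model is a mixture of known distributions. Bunea et al. (2010) and Dalalyan & Sebbar (2018) obtain sparse rates under Gramian conditions and bounds on the densities. Conditioning in $\ell^1$ goes back to Kleinberg & Sandler (2008). The linear estimator of Arora et al. (2016) needs no density bounds, but its error bound tends to zero only if all $d$ laws are linearly independent.

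Our condition is closest to the restricted $\ell^1$ condition number of Bing et al. (2022). Their Theorem 1 bounds the error of maximum likelihood in terms of this number, computed on sufficiently frequent outcomes, and the largest ratio $p_i/p_{\theta_*}$. When that ratio is small, their dependence on $s$ can be better than ours. We need neither the frequency restriction nor a ratio bound. Compton et al. (2026) also allow arbitrary ratios, but study optimal density estimation over the whole simplex, where rates depend polynomially on $d$.

Our estimator uses several existing ideas. The multiplicative update is Prod (Cesa-Bianchi et al., 2007). Orseau et al. (2017) showed that Prod tolerates unbounded likelihood ratios, although their $O(\sqrt n)$ regret yields only an $n^{-1/4}$ parameter rate. Signed experts come from Kivinen & Warmuth (1997), and mixing over step sizes appears in Koolen & van Erven (2015). Agarwal et al. (2012) and Gaillard & Wintenberger (2017; 2018) use restarts to obtain fast sparse rates from bounded or light-tailed gradients. Our selection rule is a weighted version of the minimum distance method of Yatracos (1985), and (7) modifies the constraint of Candes & Tao (2007). The new ingredient is the reference function (4), together with an analysis that makes restarts work for arbitrary likelihood ratios.

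## 3 Main Results

### 3.1 Upper Bound

We measure conditioning only along directions that stay inside the simplex.

**Definition 1** (Restricted total variation constant). *Let $\mathcal C=\{v\in\mathbb R^d:\sum_iv_i=0,\ v_i\ge0\text{ for }i\notin S_*\}$. Define*

$$\|v\|_{\rm TV}^2=\frac1n\sum_{j=1}^n\mathbb E\big[T_{X^{(j)}}(v)^2\big],\qquad\tau=\min_{v\in\mathcal C,\ \|v\|=1}\|v\|_{\rm TV}^2.$$

The cone $\mathcal C$ is generated by $\Delta^{d-1}-\theta_*$. Therefore $\tau>0$ if and only if no other point of the simplex gives the same law of the data. Testing a difference of two coordinate vectors shows that $\tau\le1/2$. Every $v\in\mathcal C$ has its negative part supported in $S_*$, so

$$\|v_{S_*^c}\|_1\le\|v_{S_*}\|_1,\qquad\|v\|_1\le2\sqrt s\,\|v\|.\tag{8}$$

Recall that a matrix $A$ satisfies the $(\kappa,\gamma)$-restricted eigenvalue condition over $S_*$ if $v^\top Av\ge\kappa\|v\|^2$ whenever $\|v_{S_*^c}\|_1\le\gamma\|v_{S_*}\|_1$. For $v\in\mathcal C$ we have $|v^\top\Phi(x,t)|\le T_x(v)$, and hence $v^\top\Sigma_nv\le\|v\|_{\rm TV}^2$. Consequently, $\tau\ge\kappa$ whenever $\Sigma_n$ satisfies this condition for some $\gamma\ge1$ and some $\mathfrak m$.

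**Theorem 1** (Fixed and random design upper bound). *There is a universal constant $C$ such that, for every basis, design, $\theta_*\in\Delta^{d-1}$, and $\delta\in(0,1)$, both statements below hold with probability at least $1-\delta$.*

*(i) If $\tau>0$, then*

$$\|\hat\theta-\theta_*\|\le\frac C\tau\sqrt{\frac{\nu s}n\log\Big(\frac{nd}\delta\Big)}.$$

*(ii) If $U_n$ satisfies the $(\kappa,1)$-restricted eigenvalue condition over $S_*$ with $\kappa>0$, then*

$$\|\hat\theta-\theta_*\|_{U_n}\le6\sqrt{\frac s{\kappa n}\log\Big(\frac{2d}{s\delta}\Big)}\quad\text{and}\quad\|\hat\theta-\theta_*\|\le\frac6\kappa\sqrt{\frac sn\log\Big(\frac{2d}{s\delta}\Big)}.$$

Part (i) is the main contribution and is proved in Section 4. It shows that $\tilde O(s^2/(\tau^2\varepsilon^2))$ samples suffice for error $\varepsilon$ on every basis. When $\Omega$ is bounded, $\tilde O(s/(\tau^2\varepsilon^2))$ samples suffice. The estimator does not need to know $s$, $\tau$, or $\kappa$.

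Part (ii), proved in Appendix C, comes from the final projection. It implies both conclusions of Azizzadenesheli et al. (2024, Theorem 1), with a smaller cone, constant, and logarithm. Up to logarithms, part (i) is the better bound once $\tau/\kappa$ exceeds $\sqrt\nu$.

### 3.2 Separation from the Lasso and Maximum Likelihood

Stochastic ordering already forces $\kappa$ to be small.

**Proposition 1** (Ordered bases). *Suppose $\phi_1\ge\dots\ge\phi_d$ pointwise. For every design and every $\mathfrak m$, there are at least $(d-1)/2$ indices $i$ such that the $(\kappa,1)$-restricted eigenvalue condition on $\Sigma_n$ over any $S_*\ni i$ forces $\kappa\le1/(d-1)$. If the laws are also mutually singular at every context, then $\tau=1/2$ for every support.*

The step and polynomial bases of Azizzadenesheli et al. (2024, Propositions 2 and 3) have both properties. For such supports, the lasso bound is at least of order $d\sqrt{s/n}$, whereas ours is $\tilde O(s/\sqrt n)$. The next result shows that a better analysis of the standard estimators could not give Theorem 1.

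**Proposition 2** (Separation). *For every $n\ge2$ and $d\ge2n+1$, there is a context-free basis with $\tau\ge1/72$ for every support, such that the following hold when $\theta_*=e_d$.*

*(i) Let $\mathfrak m$ be any probability measure with $\phi_1\ne\phi_d$ in $\mathcal L^2(\mathfrak m)$, and let $\lambda\ge4\sqrt{(2/n)\log(2d/\delta)}$. With probability at least $1-\delta$, every solution of (1) has error at least $1$.*

*(ii) With probability at least $3/8$, every maximum likelihood estimator over $\Delta^{d-1}$ has error at least $1/4$.*

The range of $\lambda$ includes the value prescribed by Azizzadenesheli et al. (2024). On the same instance, our error is $O(\sqrt{\log(nd/\delta)/n})$. Appendix E proves both propositions.

### 3.3 Lower Bounds

A small $\tau$ is a statistical obstruction on every basis, for estimators that must be valid over the whole simplex.

**Proposition 3** (Necessity). *Let $\varepsilon=\min\{\min_{i\in S_*}[\theta_*]_i,\ 1/(2n\sqrt\tau)\}$. There is a possibly dense $\theta'\in\Delta^{d-1}$ such that every estimator has error at least $\varepsilon/2$, with probability at least $1/4$, under either $\theta_*$ or $\theta'$.*

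Our second lower bound uses only sparse parameters.

**Theorem 2** (Minimax lower bound). *Let $2\le s\le d/4$, $0<\tau_0\le1/16$, and $n\tau_0\ge s^2\log(d/s)$. There are a Bernoulli basis and a random design, with $\nu\le2$ and $\tau=\tau_0$ for every support, on which every estimator $\check\theta$ satisfies*

$$\sup_{\theta_*\in\Delta^{d-1},\ \|\theta_*\|_0=s}\mathbb P\Big(\|\check\theta-\theta_*\|\ge\frac1{40}\sqrt{\frac{s\log(d/s)}{n\tau_0}}\Big)\ge\frac17.$$

Both proofs are standard testing arguments, given in Appendix D. Theorem 1(i) is therefore optimal up to logarithms for constant $\nu$ and $\tau$. In general, a factor $\sqrt{\nu/\tau}$ separates the two bounds, and we do not prove that efficient estimators must lose it.

### 3.4 Comparison to the Lasso Analysis

Firstly, the lasso analysis rests on the boundedness of CDFs. Detecting differences in total variation leads to likelihood ratios, whose individual variances can be of order $d$. We only control a weighted sum of these variances. Since densities are nonnegative, this sum is bounded through the squares of two mixtures, which correspond to the positive and negative parts of $\theta_*-\vartheta$. The terms $p_{\omega_t}$ and $p_\pi$ in (4) are chosen to control these mixtures.

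Secondly, the resulting noise bound scales with the error of the center. Recentering therefore reduces the noise, which is what produces the $n^{-1/2}$ rate.

Thirdly, in a fixed design, an iterate may depend on the contexts already used. We evaluate it on the unused contexts $H$, and show by convex duality that these inherit the total variation condition.

## 4 Proof of Total Variation Upper Bound

This section proves Theorem 1(i). Write $L=\log(nd/\delta)$. Consider a stage whose center $\vartheta$ is $s$-sparse, let $u=\theta_*-\vartheta$, and fix a number $B\ge80$ that is used only in the analysis.

We first represent $\theta_*$ by expert weights. For each $i$ with $u_i\ne0$, choose $\eta_i$ with the sign of $u_i$ as follows:

- If $|u_i|\ge B\eta_0$, let $|\eta_i|$ be the largest element of $\mathcal G$ not exceeding $|u_i|/B$.
- Otherwise, let $|\eta_i|=\eta_0$ and call $i$ *tiny*.

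If $u_i<0$, then $|u_i|\le\vartheta_i$. Together with $\eta_0\le1/(2d)$, this shows that $(i,\eta_i)\in\mathcal E$. Give this expert weight $W_i^*=u_i/\eta_i\in(0,2B]$, and give all other experts weight zero. Then $\theta(W^*)=\theta_*$, and $W^*$ has at most $2s$ nonzero entries. Define

$$\Gamma_t=\sum_{i:u_i\ne0}W_i^*\log(1+\eta_iG_{t,i})-(\theta_t-\vartheta)^\top G_t.\tag{9}$$

**Lemma 1** (Regret bound). *For every sequence of samples, $\sum_t\Gamma_t\le4sB\log(2BN)+1$.*

*Proof.* The polyhedron $\mathcal W$ contains a strictly positive point. Indeed, give all experts a small weight and correct the coordinate sum using $(i,\pm\eta_0)$ for some $i$ with $\vartheta_i>0$. Each entropy projection $W_t$ is therefore strictly positive, and first-order optimality gives $\mathrm{KL}(W^*\|W_t)\le\mathrm{KL}(W^*\|\tilde W_t)$. By the update rule,

$$\Gamma_t=\mathrm{KL}(W^*\|W_t)-\mathrm{KL}(W^*\|\tilde W_{t+1}).$$

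Summing gives $\sum_t\Gamma_t\le\mathrm{KL}(W^*\|\tilde W_1)\le\sum_iW_i^*\log(NW_i^*)+1$, which implies the claim. ∎

The central step shows that $\Gamma_t$ has positive drift when $\theta_t$ is inaccurate, and that its lower tail is light.

**Lemma 2** (One-step bound). *Fix $\theta_t\in\Delta^{d-1}$ and a context $x_t=x$. Let $v=\theta_t-\theta_*$ and $V=\|u\|^2+\|v\|^2$. If $y_t$ has density $p_{\theta_*}(x,\cdot)$, then*

$$\mathbb E\big[e^{-\Gamma_t/128}\big]\le1-\frac1{128}\Big(\frac25T_x(v)^2-\frac{170\nu V}B-\frac{6sB}n\Big).$$

*Proof.* We drop the index $t$. Integrals are against $\mu_x$, and functions inside expectations are evaluated at $y_t$. Put

$$a=\frac{p_{\theta_*}}q,\quad b=\frac{p_\theta}q,\quad c=\frac{p_\vartheta}q,\quad g^\pm=\frac{p_{u^\pm}}q,\quad g_i=\frac{p_i}q,\quad\bar g_i=\int p_ib.$$

By (5) and $u^-\le\vartheta$, we have $0\le b\le1$, $0\le g^-\le c\le1$, and $0\le\bar g_i\le1$. Also $a=c-g^-+g^+$ and $G_i=g_i-\bar g_i$. Let $A=\{a\le3\}$, and set

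$$D_1=\int_Aq(a-b)^2,\qquad D_2=\int_{A^c}qa\le1,\qquad D=D_1+D_2.$$

The Cauchy–Schwarz inequality and $\int q\le4$ give

$$2T_x(v)=\int q|a-b|\le2\sqrt{D_1}+\sqrt{D_2}\le\sqrt{5D}.\tag{10}$$

*Step 1: A bounded lower bound on $\Gamma$.* Define $\alpha=1$ on $A$ and $\alpha=(3-c+g^-)/g^+\in(0,1)$ on $A^c$, so that $c-g^-+\alpha g^+=\min\{a,3\}$. Let $\tilde g_i=\alpha g_i$ if $u_i>0$, and $\tilde g_i=g_i$ otherwise. Replacing $g_i$ with $\tilde g_i$ inside the logarithms in (9) can only decrease them. With $\psi(z)=z-\log(1+z)$, this yields

$$\Gamma\ge Z:=h-\beta-R,$$

where

$$h=\min\{a,3\}-b,\qquad\beta=\int q(a-b)b,\qquad R=\sum_{i:u_i\ne0}W_i^*\,\psi\big(\eta_i(\tilde g_i-\bar g_i)\big).$$

Every argument of $\psi$ is at least $-1/2$, and on that range $0\le\psi(z)\le\min\{|z|,z^2\}$. Thus

$$0\le R\le\sum_i|u_i|(\tilde g_i+1)\le\alpha g^++g^-+2\le6.$$

Since $-1\le h\le3$ and $|\beta|\le T_x(v)\le1$, we have $|Z|\le8$.

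*Step 2: Drift and variance.* On $A^c$ we have $3a-2ab+b^2\ge a$. Together with (10), this gives

$$\mathbb E[h]-\beta=\int q\big(a\min\{a,3\}-2ab+b^2\big)\ge D,\qquad\mathbb E[h^2]\le9D,\qquad\beta^2\le\tfrac54D.\tag{11}$$

*Step 3: The remainder.* For tiny coordinates, use $\psi(z)\le|z|$ and $g_i\le d$. They contribute at most $2sB\eta_0(d+1)\le3sB/n$ to $R$. For the other coordinates, $W_i^*\eta_i^2\le u_i^2/B$ and $(\tilde g_i-\bar g_i)^2\le\tilde g_i^2+1$. Therefore

$$R\le\frac{Q+\|u\|^2}B+\frac{3sB}n,\qquad Q:=\sum_iu_i^2\tilde g_i^2\le(\alpha g^+)^2+(g^-)^2\le10,\tag{12}$$

where the bound on $Q$ uses the nonnegativity of the densities. It follows that $\mathbb E[Q]\le10D_2+3\int_AqQ$.

We bound the last integral in two ways. By (5),

$$\int_AqQ\le\sum_iu_i^2\int p_ig_i\le\Omega(x)\|u\|^2.\tag{13}$$

For the second bound, let $r=\|(\theta-\vartheta)^+\|_1$. Since $p_\omega\le q$, we have $b-c\le r$, and hence $g^+\le|a-b|+r+g^-$. The vector $\theta-\vartheta$ sums to zero, and its negative part is supported in $\operatorname{supp}(\vartheta)$. Thus $r^2\le s\|\theta-\vartheta\|^2\le2sV$. Moreover,

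$$\int q(g^-)^2\overset{(a)}\le\int\frac1q\Big(\sum_{i:\vartheta_i>0}u_i^2p_i\Big)\Big(\sum_{i:\vartheta_i>0}p_i\Big)\overset{(b)}\le s\|u\|^2,$$

where (a) is the Cauchy–Schwarz inequality and (b) uses $\sum_{i:\vartheta_i>0}p_i\le sp_\pi\le sq$. Consequently,

$$\int_AqQ\le\int_Aq\big(3(a-b)^2+3r^2+4(g^-)^2\big)\le3D_1+28sV.\tag{14}$$

Taking the better of (13) and (14) gives $\mathbb E[Q]\le10D+84\nu V$. Since $B\ge80$ and $\nu\ge1$, (12) implies

$$\mathbb E[R]\le\frac D8+\frac{85\nu V}B+\frac{3sB}n.\tag{15}$$

*Step 4: The exponential moment.* By (11) and $R\le6$, we have $\mathbb E[Z]\ge D-\mathbb E[R]$ and $\mathbb E[Z^2]\le31D+18\mathbb E[R]$. The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ now gives

$$\mathbb E\big[e^{-Z/128}\big]\le1-\frac1{128}\Big(\frac34D-2\mathbb E[R]\Big).$$

Substituting (15) and then (10) completes the proof. ∎

Two further lemmas concern the held-out samples. Their proofs are in Appendix B.

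**Lemma 3** (Conditioning of the held-out design). *There is a universal $C_0\ge1$ such that, with probability at least $1-\delta/16$, every $\theta\in\Delta^{d-1}$ satisfies*

$$\tau\|\theta-\theta_*\|^2\le C_0\big(\|\theta-\theta_*\|_H^2+sL/n\big).$$

**Lemma 4** (Selection). *With probability at least $1-\delta/16$,*

$$\|\tilde\theta-\theta_*\|_H\le3\|\theta^{[s]}-\theta_*\|_H+\sqrt{(2/n)\log(32d^2/\delta)}.$$

*Proof of Theorem 1(i).* The simplex has diameter $\sqrt2$, so we may assume $n\ge8\nu sL/\tau^2$. Then Hoeffding's inequality gives $M\ge n/4$ except with probability $e^{-n/8}\le\delta/16$. Set $B=8500C_0\nu/\tau$. Our assumption on $n$ implies $\log(2BN)=O(L)$.

Consider a stage of the run with sparsity guess $s$, and write $v_t=\theta_t-\theta_*$. Condition on $M$, on all contexts, and on the indices and responses processed before step $t$, but not on $H$. Then $u$ and $v_t$ are determined, and the next index is uniform among the unused ones. Let $\bar T_t^2$ be the average of $T_{x^{(j)}}(v_t)^2$ over those indices. Averaging Lemma 2 over the next index shows that the partial products of

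$$\exp\Big\{\frac1{128}\Big(\frac25\bar T_t^2-\frac{170\nu}B\big(\|u\|^2+\|v_t\|^2\big)-\frac{6sB}n-\Gamma_t\Big)\Big\}$$

form a nonnegative supermartingale within the stage. By Markov's inequality, the final product exceeds $16n/\delta$ with probability at most $\delta/(16n)$.

There are at most $n$ unused indices, and they always include $H$. Hence $\bar T_t^2\ge\|v_t\|_H^2$ on every outcome. By Lemma 1 and a union bound, with probability at least $1-\delta/16$, every stage of this run satisfies

$$\sum_t\|v_t\|_H^2\le C_1sBL+\frac{425\nu}B\sum_t\big(\|u\|^2+\|v_t\|^2\big),\tag{16}$$

where $C_1\ge1$ is universal.

Assume from now on that (16), Lemmas 3 and 4, $M\ge n/4$, and $\theta_*\in\mathcal D$ all hold. Appendix C shows that the last event fails with probability at most $\delta/\sqrt2$. The total failure probability is therefore at most $\delta/4+\delta/\sqrt2<\delta$.

For stage $\ell$, whose length is $m_\ell=2^{\ell-1}$, define

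$$E_\ell=\frac1{m_\ell}\sum_{t=1}^{m_\ell}\|v_t\|_H^2+\frac{sL}n.$$

Lemma 3 gives $m_\ell^{-1}\sum_t\|v_t\|^2\le C_0E_\ell/\tau$. By convexity, the squared error of the stage's output obeys the same bound. Since $\theta_*$ is $s$-sparse, projecting onto the $s$-sparse points of the simplex at most doubles the error. The center of stage $\ell$ thus satisfies $\|u\|^2\le4C_0E_{\ell-1}/\tau$. This also holds for $\ell=1$ if we set $E_0=1$.

Substituting these bounds and the value of $B$ into (16) gives

$$E_\ell\le\frac{2C_1sBL}{m_\ell}+\frac{4E_{\ell-1}+E_\ell}{20}.$$

With $m_0=1/2$, rearranging yields

$$m_\ell E_\ell\le\tfrac12m_{\ell-1}E_{\ell-1}+3C_1sBL,$$

so $m_\ell E_\ell\le7C_1sBL$ for every $\ell$. The last stage has length at least $(M+1)/4\ge n/16$. By convexity,

$$\|\theta^{[s]}-\theta_*\|_H^2=O\Big(\frac{sBL}n\Big)=O\Big(\frac{\nu sL}{\tau n}\Big).$$

Lemma 4 extends this bound to $\tilde\theta$, and Lemma 3 then gives $\|\tilde\theta-\theta_*\|^2=O(\nu sL/(\tau^2n))$. Finally, $\mathcal D$ is closed, convex, and contains $\theta_*$, so $\|\hat\theta-\theta_*\|\le\|\tilde\theta-\theta_*\|$. ∎

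## 5 Conclusion

Efficient sparse CDF regression at a nearly parametric rate does not require a well-conditioned CDF Gramian. Quantitative identifiability in total variation suffices, for arbitrary basis distributions and for both fixed and random designs. The resulting guarantee is never weaker than the earlier lasso bound, and it remains informative on bases where the lasso itself fails.

The main remaining question is whether a polynomial-time estimator can remove any part of the factor $\sqrt{\nu/\tau}$ between Theorems 1 and 2. Adaptively chosen contexts are also open, since our analysis processes the samples in random order.

## A Notation

We write $[d]=\{1,\dots,d\}$, $\Delta^{d-1}$ for the probability simplex, and $e_i$ for the coordinate vectors. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_A^2=v^\top Av$. A vector $v$ has restriction $v_S$ to a set $S$, and positive and negative parts $v^\pm\ge0$. It is $k$-sparse if its number $\|v\|_0$ of nonzero entries is at most $k$.

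We use $\mathrm I_y(t)=\mathbb 1\{t\ge y\}$ and $\langle f,g\rangle=\int fg\,d\mathfrak m$, applied entrywise to vectors. The unnormalized relative entropy is

$$\mathrm{KL}(W\|W')=\sum_e\big(W_e\log(W_e/W'_e)-W_e+W'_e\big).$$

Constants in $O(\cdot)$ are universal, and $\tilde O(\cdot)$ also hides logarithmic factors. We set $1/0=\infty$ inside minima.

## B Proofs of Held-Out Sample Lemmas

The first proof uses the classical principle that one test can handle a whole convex set of alternatives (Le Cam, 1973).

*Proof of Lemma 3.* Let $\epsilon=\sqrt{sL/n}$ and $\mathcal V=\Delta^{d-1}-\theta_*$. Take a $1/2$-net of the unit sphere in each $s$-dimensional coordinate subspace. Their union $\mathcal N$ can be chosen with $|\mathcal N|\le(5d)^s$.

For $v\in\mathcal V$, let $S$ index its $s$ largest entries in absolute value. By (8), $\|v_{S^c}\|_1\le\|v_S\|_1$, and hence

$$\|v_{S^c}\|^2\le\|v_{S^c}\|_1\|v_{S^c}\|_\infty\le\|v_S\|_1^2/s\le\|v_S\|^2.$$

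Some $z\in\mathcal N$ therefore satisfies

$$z^\top v\ge\tfrac78\|v_S\|\ge\tfrac12\|v\|.\tag{17}$$

Consider pairs $(f,w)$ of bounded measurable functions with $|f(x,y)|\le w(x)$ and $\frac1n\sum_j\mathbb E[w(X^{(j)})^2]\le1$. Define

$$[\xi_f(x)]_i=\frac12\int f(x,\cdot)\,p_i\,d\mu_x,\qquad\bar\xi_f=\frac1n\sum_j\mathbb E[\xi_f(X^{(j)})].$$

Then $|\xi_f(x)^\top v|\le w(x)T_x(v)$. The vectors $\bar\xi_f$ form a bounded convex set $\mathcal K\subset\mathbb R^d$ with support function $\|\cdot\|_{\rm TV}$. Indeed, the upper bound is the Cauchy–Schwarz inequality. When $\|v\|_{\rm TV}>0$, equality holds for $w(x)=T_x(v)/\|v\|_{\rm TV}$ and $f=w\operatorname{sign}(p_v)$.

Fix $z\in\mathcal N$. The minimax theorem and Definition 1 give

$$\max_{\xi\in\overline{\mathcal K}}\min_{v\in\mathcal V}(\xi-\sqrt\tau z)^\top v=\min_{v\in\mathcal V}\big(\|v\|_{\rm TV}-\sqrt\tau z^\top v\big)\ge0.$$

So some pair $(f,w)$ satisfies $\bar\xi_f^\top v\ge\sqrt\tau z^\top v-\epsilon$ on $\mathcal V$. Set both functions to zero where $w>1/\epsilon$. Since $T_x(v)\le1$ and $w\mathbb 1\{w>1/\epsilon\}\le\epsilon w^2$, this changes $\bar\xi_f^\top v$ by at most $\epsilon$. We obtain a deterministic pair with

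$$w\le1/\epsilon,\qquad\bar\xi_f^\top v\ge\sqrt\tau z^\top v-2\epsilon\quad\text{for all }v\in\mathcal V.\tag{18}$$

Let $\hat\xi_f=\frac2n\sum_{j\in H}\xi_f(X^{(j)})$, whose mean is $\bar\xi_f$. We use Bernstein's inequality in the following form. If independent variables are bounded in absolute value by $b$ and their second moments sum to at most $\sigma^2$, then their sum is within $\sqrt{2\sigma^2t}+2bt$ of its mean, except with probability $2e^{-t}$.

Apply this to each coordinate of $n\hat\xi_f$, with $b=1/\epsilon$ and $\sigma^2=n$. Apply it also to $\sum_jw(X^{(j)})^2$, with $b=1/\epsilon^2$ and $\sigma^2=n/\epsilon^2$. Take $t=\log(32(d+1)|\mathcal N|/\delta)=O(n\epsilon^2)$. With probability at least $1-\delta/16$, the pairs attached to all $z\in\mathcal N$ satisfy

$$\|\hat\xi_f-\bar\xi_f\|_\infty=O(\epsilon),\qquad\frac1n\sum_jw(X^{(j)})^2=O(1).$$

On this event, fix $v\in\mathcal V$ and choose $z$ as in (17). Then

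$$\frac{\sqrt\tau}2\|v\|\overset{(a)}\le\hat\xi_f^\top v+O(\epsilon)\le\frac2n\sum_{j\in H}w(X^{(j)})T_{X^{(j)}}(v)+O(\epsilon)\overset{(b)}=O(\|v\|_H+\epsilon),$$

where (a) uses (18) and $\|v\|_1\le2$, and (b) is the Cauchy–Schwarz inequality. Squaring proves the lemma. ∎

*Proof of Lemma 4.* Condition on everything except the responses indexed by $H$. The functions $f_{z,j}$ are then fixed, and for each $z$ their squared ranges sum to at most $n$. Hoeffding's inequality and a union bound over at most $d^2$ differences give

$$J(\theta_*)\le\zeta:=\sqrt{\log(32d^2/\delta)/(2n)}$$

with probability at least $1-\delta/16$.

If $\sum_iv_i=0$, the Cauchy–Schwarz inequality gives

$$\Big|\frac1n\sum_{j\in H}\int f_{z,j}\,p_v\,d\mu_{x^{(j)}}\Big|\le\|v\|_H,$$

with equality for $v=z$. Taking $z=\tilde\theta-\theta^{[s]}$ in (6), we obtain

$$\|\tilde\theta-\theta^{[s]}\|_H\le J(\tilde\theta)+J(\theta^{[s]})\le2J(\theta^{[s]})\le2\|\theta^{[s]}-\theta_*\|_H+2\zeta.$$

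The triangle inequality finishes the proof. ∎

## C Proof of Restricted Eigenvalue Upper Bound

*Proof of Theorem 1(ii).* Given the contexts, $\rho_i(\theta_*)$ is an average of independent centered variables, each with range of length at most one. Hoeffding's lemma gives $\mathbb E[e^{t\rho_i(\theta_*)}]\le e^{t^2/(8n)}$. For an independent standard normal $g$,

$$\mathbb E\big[e^{n\rho_i(\theta_*)^2}\big]=\mathbb E\big[e^{\sqrt{2n}\,g\rho_i(\theta_*)}\big]\le\mathbb E\big[e^{g^2/4}\big]=\sqrt2.$$

By Markov's inequality, $\theta_*\in\mathcal D$ except with probability $\delta/\sqrt2$. Assume this event.

For $\theta\in\mathcal D$ and $|S|=s$, Jensen's inequality gives $\exp(n\|\rho(\theta)_S\|^2/s)\le2d/(s\delta)$. Equivalently,

$$\|\rho(\theta)_S\|\le\varepsilon:=\sqrt{\frac sn\log\Big(\frac{2d}{s\delta}\Big)}.$$

Let $v=\hat\theta-\theta_*\in\mathcal C$. Since $U_nv=\rho(\theta_*)-\rho(\hat\theta)$, the $s$ largest entries of $U_nv$ in absolute value have Euclidean norm at most $2\varepsilon$. Every other entry has absolute value at most $2\varepsilon/\sqrt s$. By (8),

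$$\kappa\|v\|^2\le v^\top U_nv\le2\varepsilon\|v\|+\frac{2\varepsilon}{\sqrt s}\|v\|_1\le6\varepsilon\|v\|.$$

Hence $\|v\|\le6\varepsilon/\kappa$ and $\|v\|_{U_n}\le6\varepsilon/\sqrt\kappa$. ∎

## D Proofs of Lower Bounds

*Proof of Proposition 3.* Let the unit vector $v\in\mathcal C$ attain $\tau$, and put $\theta'=\theta_*+\varepsilon v\in\Delta^{d-1}$. The total variation distance between the two laws of the data is at most

$$\varepsilon\sum_j\mathbb E[T_{X^{(j)}}(v)]\le n\varepsilon\sqrt\tau\le\tfrac12.$$

The open balls of radius $\varepsilon/2$ around $\theta_*$ and $\theta'$ are disjoint. Therefore the two probabilities of missing the correct ball sum to at least $1/2$. ∎

*Proof of Theorem 2.* Let the contexts be uniform on $\{-1,1\}^d$, and let $P_i(x)=\mathsf{Bernoulli}(1/2+\sqrt{\tau_0}x_i)$. If $\sum_iv_i=0$, then $T_x(v)=\sqrt{\tau_0}|x^\top v|$. Hence $\tau=\tau_0$, and $\nu\le2$ because the responses are binary. All success probabilities lie in $[1/4,3/4]$, so the Kullback–Leibler divergence between the data laws under $\theta$ and $\theta'$ is at most $\frac{16}3n\tau_0\|\theta-\theta'\|^2$.

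We use two results from Massart (2007, Lemma 4.10 and Corollary 2.18):

- If $1\le k\le d'/4$, there is a family $\mathcal S$ of $k$-subsets of $[d']$ whose pairwise symmetric differences have more than $k/2$ elements, with $\log|\mathcal S|\ge0.233\,k\log(d'/k)$.
- If $K\ge2$ laws have pairwise divergences at most $\frac12\log K$, then every test between them errs with probability at least $1/(2e+1)>1/7$ under one of them.

Take $k=s-1$, $d'=d-1$, and $\varepsilon^2=\log(d/s)/(100n\tau_0)$. For $S\in\mathcal S$, set

$$\theta^S=(1-k\varepsilon)e_d+\varepsilon\sum_{i\in S}e_i.$$

Since $k\varepsilon\le1/10$, these are points of the simplex with exactly $s$ nonzero entries. Their pairwise divergences are at most $\frac{32}{300}k\log(d/s)\le\frac12\log|\mathcal S|$. Their pairwise distances are at least $\varepsilon\sqrt{k/2}\ge\varepsilon\sqrt s/2$. An estimate with error below $\varepsilon\sqrt s/4$ therefore identifies $S$, and the testing bound proves the theorem. ∎

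## E Examples

### E.1 Ordered CDFs

*Proof of Proposition 1.* Pointwise, $\sum_{i<d}(\phi_i-\phi_{i+1})^2\le\phi_1-\phi_d\le1$. For at least half of the indices $i<d$, the vector $v=e_{i+1}-e_i$ therefore satisfies $v^\top\Sigma_nv\le2/(d-1)$. If $i\in S_*$, then $v\in\mathcal C$ and $\|v\|^2=2$, which bounds $\kappa$.

For mutually singular laws and $\sum_iv_i=0$, we have $T_x(v)=\|v^+\|_1=\|v^-\|_1$. Thus $\|v\|^2\le2T_x(v)^2$, and $\tau=1/2$. ∎

### E.2 Interleaved CDFs

*Proof of Proposition 2.* For $i<d$, let $Q_i$ be the point mass at $i$. Let $Q_d$ put mass $1/2$ at $d$ and spread the rest uniformly over $[d-1]$. Define $P_i$ as the law of $\xi(Jd+Z)$, where $\xi\sim\mathsf{Bernoulli}(1/2)$, $J$ is uniform on $\{0,\dots,n-1\}$, and $Z\sim Q_i$, all independently.

If $\sum_iv_i=0$, then

$$4T(v)=\frac{|v_d|}2+\sum_{i<d}\Big|v_i+\frac{v_d}{2(d-1)}\Big|\ge\frac{\|v\|_1}3\ge\frac{\sqrt2\|v\|}3.$$

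Hence $\tau\ge1/72$. Any two basis CDFs differ by at most $1/(2n)$. All of them vanish on $(-\infty,0)$ and are at least $1/2$ on $[0,\infty)$. Also, $\phi_1\ge\phi_d$.

*(i)* Let $\hat F$ be the empirical CDF. The inequality $\mathbb P(\|\hat F-\phi_d\|_\infty>t)\le2e^{-2nt^2}$ (Massart, 1990) gives $\|\hat F-\phi_d\|_\infty\le\lambda/8$ with probability at least $1-\delta$. Comparing (1) with its value at zero gives $\|\hat\theta_\lambda\|_1\le1/\lambda$. With $\alpha=1-\sum_i[\hat\theta_\lambda]_i$, the residual is therefore

$$R=\hat F-\hat\theta_\lambda^\top\Phi=\alpha\phi_d+E,\qquad\|E\|_\infty\le\frac\lambda8+\frac1{2n\lambda}<\frac\lambda6,$$

where we used $n\lambda^2\ge32$.

Suppose $[\hat\theta_\lambda]_d>0$. Optimality gives $\langle R,\phi_d\rangle=\lambda/2$, which forces $\alpha>\lambda/3$. Then $R>0$ on $[0,\infty)$, and so $\langle R,\phi_1\rangle>\langle R,\phi_d\rangle=\lambda/2$. This contradicts optimality in the first coordinate. Hence $[\hat\theta_\lambda]_d\le0$, and the error is at least one.

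*(ii)* Let $n'$ count the nonzero responses, and let $N_i$ count those with $Z=i$. Up to a constant, the log-likelihood is $\sum_iN_i\log Q_\theta(i)$, where $Q_\theta=\sum_i\theta_iQ_i$. At a maximizer $\theta$, each partial derivative is at most $n'$, with equality on the support of $\theta$. In particular, $N_i/Q_\theta(i)\le n'$ for every observed $i<d$. It follows that

$$n'\theta_d=N_d+\frac{\theta_d}{2(d-1)}\sum_{i<d:\,N_i>0}\frac{N_i}{Q_\theta(i)}\le N_d+\frac{(n')^2}{2(d-1)}\le N_d+\frac{n'}4.$$

We have $n'\ge1$ with probability at least $3/4$. Given $n'$, the count $N_d$ is $\mathsf{Binomial}(n',1/2)$, so $N_d\le n'/2$ with probability at least $1/2$. When both events occur, $\theta_d\le3/4$. ∎

## F Computational Complexity

We count density evaluations, one-dimensional integrals, and solutions of convex programs. As in the statistical analysis of the functional lasso, these operations are treated as exact.

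Each step of a stage needs $d$ density evaluations, $d+1$ integrals, and one entropy projection. The projection has the form $W_{i,\eta}=\tilde W_{i,\eta}e^{\eta z_i}$. To find the multipliers, define the increasing functions

$$h_i(z)=\vartheta_i+\sum_\eta\eta\tilde W_{i,\eta}e^{\eta z}$$

and solve $\sum_i\max\{h_i(z),0\}=1$. Take $z_i=z$ if $h_i(z)\ge0$, and otherwise take $z_i$ to be the root of $h_i$. This requires at most $d+1$ monotone scalar equations.

Recentering keeps the $k$ largest entries and projects them onto the simplex (Kyrillidis et al., 2013). All runs together take at most $nd$ steps. Selection uses $O(nd^3)$ integrals. The final projection is a convex program in $d$ variables whose data require $O(nd^2)$ integrals. No step enumerates supports, so the total cost is polynomial in $n$ and $d$, uniformly in $s$.

Unlike the lasso, the procedure evaluates densities of the known basis laws. Any common dominating measure may be used, since only ratios enter the scores. If only CDF values are available, one can round the responses to a finite grid. The densities are then CDF increments, and Theorem 1(i) applies with the constants $\tau$ and $\nu$ of the rounded basis.
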